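# How Many Should I Observe? Imitation and the Replicator Dynamic in Changing Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals in an infinite population face a multi-armed bandit with at least three actions, whose bounded payoffs may change over time. They revise their actions in continuous time, have no memory, and observe $k$ randomly sampled others, where $k$ is any fixed number. All use the same rule, which does not depend on the names of the actions. We show that the population always does as well in the long run as the best action initially present if and only if it follows the replicator dynamic at a constant positive rate. Among all such rules, for all $k$, Schlag's proportional imitation rule earns the most in every environment and over every horizon, although it uses a single observation. The proof rests on a rigidity theorem for commuting polynomial vector fields on the simplex. The characterization fails if there are only two actions, if rules may use the names of actions, or if samples are unbounded.

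JEL Classification Numbers: C72, C73, D83

Keywords: social learning, imitation, multi-armed bandit, sample size, no regret, replicator dynamic.

## 1 Introduction

Why should a population of learning individuals follow the replicator dynamic (Taylor and Jonker [18]) and not one of its many alternatives? Schlag [14] gave an answer based on performance. Suppose that each individual observes one other individual, and call a rule improving if it never lowers expected payoffs, whatever the bandit. Then the best improving rule is proportional imitation, and its aggregate behavior is the replicator dynamic.

This answer depends on the number of observations. With two observations there are improving rules that learn faster than proportional imitation, none of them is best, and they generate other dynamics (Schlag [15]; Hofbauer and Schlag [9]). It therefore appears that both the rule and the dynamic owe their position to the assumption that people see only one other person. Schlag [14, Section 11] himself describes the replicator dynamic as the low-information extreme of a range of dynamics that ends at best response.

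We show that the assumption of one observation can be dropped if a second assumption is dropped with it. The improving condition looks one step ahead and holds the bandit fixed. But the returns to technologies change, and so does the play of opponents. We let the bandit change and evaluate a rule by the payoff that it accumulates.

In our model an infinite population revises in continuous time. Individuals have no memory and observe $k$ others, for an arbitrary fixed $k$. There are at least three actions, and rules are *neutral*, which means that they do not depend on how the actions are named. We consider two ways of selecting rules.

The first extends the improving condition. The population should never have earned less in total than it would have earned had nobody switched. To exclude inactivity, we also ask that it move in some situation in which two actions are present. The second asks for no regret. In the long run the population should do as well as each action that was initially present. Both requirements must hold from every initial state and however the bandit changes. They lead to the same conclusions:

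- individuals switch only to actions that they observe,
- the population follows exactly the replicator dynamic, at a constant rate, and
- no rule that meets the requirement, however large its sample, ever earns a higher total payoff than proportional imitation with one observation.

The argument has two parts. Performing well in all changing environments forces the dynamic to be linear in expected payoffs and to satisfy an integrability condition. This leaves an infinite-dimensional family, of the kind studied by Mertikopoulos and Sandholm [12]. A bounded sample adds the condition that the dynamic is a polynomial in the population shares. This looks like a weak restriction, since the degree is arbitrary and polynomials approximate every continuous function. The main contribution of this paper is to show that, with three or more actions treated symmetrically, it leaves only the replicator dynamic.

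Sections 2 and 3 set up the model and Section 4 introduces the two requirements. Section 5 contains the reduction to an algebraic problem, and Section 6 shows how a well-known rule with two observations fails. Section 7 contains the characterization and Section 8 the optimality of proportional imitation. Section 9 examines the assumptions and Section 10 discusses the literature. The longer proofs are in two appendices.

## 2 Changing Bandits and Sampling

Let $\mathcal A=\{1,\dots,n\}$ be the set of actions. Payoffs lie in a known bounded interval, which we normalize to $[0,1]$. A *bandit* $P=(P_i)_{i\in\mathcal A}$ assigns to each action a payoff distribution with finite support. Its vector of expected payoffs is $\pi=\pi(P)$.

An *environment* is a path $(P^t)_{t\ge0}$ of bandits whose supports lie in a common finite set and whose probabilities are piecewise continuous in $t$. We write $\pi(t)=\pi(P^t)$.

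There is a continuum of individuals. The *state* is the vector $p$ of the shares using each action, an element of the simplex $\Delta$ with vertices $e_1,\dots,e_n$. Action $i$ is *present* if $p_i>0$. The average payoff is $\bar\pi=p\cdot\pi$.

Each individual revises her action at the arrival times of a Poisson process with rate one. She then sees a list
$$o=(o_0,\dots,o_k),\qquad o_r=(a_r,x_r)\in\mathcal A\times[0,1].$$
Here $o_0$ is her own action and current payoff, and $o_1,\dots,o_k$ are those of $k\ge1$ randomly sampled individuals. Sampling and payoffs are independent. So for a randomly chosen reviser the $k+1$ entries are independent, and each equals $(i,x)$ with probability $p_iP_i(x)$.

## 3 Behavioral Rules

A *behavioral rule* with sample size $k$ is any function $F:(\mathcal A\times[0,1])^{k+1}\to\Delta$. The number $F_i(o)$ is the probability of choosing $i$ after seeing $o$. The rule is *imitating* if $F_i(o)=0$ whenever $i$ does not occur in $o$. It is *neutral* if permuting the names of the actions in $o$ permutes the choice probabilities in the same way. Neutrality is natural for an individual who knows nothing about the actions in advance.

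When everybody uses $F$, the state evolves according to
$$\dot p=V(p,P^t),\qquad V(p,P):=\mathbb E[F(o)]-p. \tag{1}$$
The function $V$ is a polynomial in $p$ and in the probabilities $P_i(x)$. It satisfies $|V|\le2$, where $|\cdot|$ is the Euclidean norm. It also satisfies $V_i\ge-p_i$, so an action that is present remains present.

The *proportional imitation rule* $F^p$ of [14] has $k=1$. It switches to $a_1$ with probability $\max\{x_1-x_0,0\}$ and otherwise keeps $a_0$. It generates the *replicator dynamic*
$$\dot p_i=\sigma\,p_i(\pi_i-\bar\pi) \tag{2}$$
with rate $\sigma=1$.

## 4 Selection of Rules

For $q\in\Delta$ let
$$\Gamma_q(T)=\int_0^T\big(p(t)-q\big)\cdot\pi(t)\,dt .$$
This is the amount by which the population has outperformed, up to time $T$, a population that stays at $q$.

### 4.1 Comparison with Never Switching

Consider an individual who takes a random place in the population at time zero and stays until time $T$. Her expected gain from following the common rule, as opposed to keeping her first action, is $\Gamma_{p(0)}(T)$.

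We call $F$ *durably improving* if $\Gamma_{p(0)}(T)\ge0$ for every initial state, environment and $T$. If only constant environments were admitted, this would be equivalent to $V(p,P)\cdot\pi(P)\ge0$ for all $p$ and $P$. That is the improving condition of [14].

Never switching is itself durably improving. We call $F$ *responsive* if $V(p,P)\neq0$ for some bandit and some state in which exactly two actions are present.

### 4.2 Comparison with the Best Action

We say that $F$ has *no regret* if
$$\liminf_{T\to\infty}\ \Gamma_{e_i}(T)/T\ \ge\ 0$$
for every initial state, every action $i$ that is initially present, and every environment. This is Hannan's [8] criterion applied to the population. It permits temporary losses and requires no rate of convergence.

## 5 A First Lemma

Let $E$ be the hyperplane $\sum_ip_i=1$ and let $\mathbf 1=(1,\dots,1)$. We call a symmetric $n\times n$ matrix $G$ of polynomial functions on $E$ *integrable* if

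a) $G\mathbf 1=0$,

b) $p_i$ divides $G_{ij}$ for all $i,j$, and

c) the columns $X_i=Ge_i$, viewed as vector fields on $E$, commute.

Condition c) says that under $\dot p=G(p)\pi$ the state depends on the payoffs that the actions have accumulated, and not on the order in which these payoffs arrived. The replicator dynamic corresponds to $G=\sigma R$, where
$$R(p)=\operatorname{diag}(p)-pp^{\top}.$$

**Lemma 1** *Suppose that $F$ is durably improving or has no regret. Then $F$ is imitating, and there is an integrable matrix $G$ such that $V(p,P)=G(p)\pi(P)$ for all states and bandits.*

The proof is in Appendix A. If the conclusion fails, one can construct a cycle of bandits whose repetition leads to a loss. The next section shows the simplest such cycle.

## 6 The Drawback of Learning Faster

Let $k=2$ and consider the *sequential proportional observation rule* [9, 15]. The individual goes through her sample in order, and adopts each sampled action with probability equal to the payoff it achieved. This rule is neutral and generates
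$$\dot p_i=(2-\bar\pi)\,p_i(\pi_i-\bar\pi).$$
In a constant environment it follows the orbits of the replicator dynamic at up to twice the speed of $F^p$.

However, it learns faster in bad times than in good times. Let only actions 1 and 2 be present, starting with equal shares. Apply $(\pi_1,\pi_2)=(\frac14,0)$ until $p_1=\frac23$. Then apply $(\frac34,1)$ until $p_1=\frac12$, and repeat. The factor $2-\bar\pi$ is at least $\frac74$ on the way up and at most $\frac54$ on the way down. For $q=p(0)$ and for $q=e_2$, each cycle therefore changes $\Gamma_q$ by at most
$$\Big(\frac47-\frac45\Big)\int_{1/2}^{2/3}\frac{p_1-q_1}{p_1(1-p_1)}\,dp_1<0 .$$
So the rule fails both requirements. Action 2 is better on average, and yet at least half of the population uses action 1 at all times.

## 7 A Complete Characterization

One might hope to avoid this defect by using a larger sample more cleverly. Our central result says that the only way to avoid it is to return to the replicator dynamic. Let $\bar F(o)$ be the average of $F$ over the $(k+1)!$ orderings of the list $o$.

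**Theorem 1** *Let $n\ge3$ and let $F$ be a neutral rule with any finite sample size $k$. The following are equivalent.*

*i) $F$ is durably improving and responsive.*

*ii) $F$ has no regret.*

*iii) There is $\sigma\in(0,1]$ such that $F$ generates the replicator dynamic (2) in every state and bandit.*

*iv) There is $\sigma\in(0,1]$ such that, for every list $o$ and action $i$,*
$$\bar F_i(o)=\frac1{k+1}\sum_{r:\,a_r=i}\Big[1+\frac\sigma k\sum_{l=0}^k(x_r-x_l)\Big]. \tag{3}$$

*Every such rule is imitating.*

For $k=1$, (3) is the condition of [14, Theorem 1] that net switching be proportional to the payoff difference. For larger $k$, it says that net switching must be an average of such pairwise comparisons.

The theorem follows from Lemma 1 and the next result. An *edge* of $\Delta$ is a segment between two vertices. We call $G$ *neutral* if permuting the coordinates of $p$ permutes the rows and columns of $G(p)$ in the same way.

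**Theorem 2** *Let $n\ge3$. Let $G$ be a neutral integrable matrix, of any degree, that does not vanish identically on the edges of $\Delta$. Then $G=\sigma R$ for a constant $\sigma\ne0$.*

The proof is in Appendix B. Since $G$ is polynomial, its columns also commute at complex points far outside the simplex, and this is where the restrictions are found. With three actions, a degree above two would single out a direction at infinity, which neutrality forbids. This determines $G$ on the edges. A second argument shows that a matrix that agrees with $\sigma R$ on the boundary of a simplex agrees with it inside.

**Proof of Theorem 1.** Assume i) or ii). Lemma 1 shows that $F$ is imitating and gives an integrable $G$, which is neutral because $F$ is. Under i), $G$ does not vanish on the edges because $F$ is responsive. The same holds under ii), since a population frozen between two actions with different means has regret. Hence $G=\sigma R$ with $\sigma\ne0$.

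If $\sigma<0$, then in a constant environment the worse of two actions takes over, contrary to both i) and ii). Next take $\pi_1=0$ and $\pi_j=1$ for $j\neq1$. Then $V_1\ge-p_1$ gives $\sigma(1-p_1)\le1$ for all $p_1>0$, so $\sigma\le1$. This proves iii).

Assume iii). Then $F$ is responsive. Integrating (2), for any $q$ supported on the actions initially present,
$$\sigma\,\Gamma_q(T)=\sum_iq_i\log\frac{p_i(0)}{p_i(T)} .$$
For $q=p(0)$ this is a relative entropy and hence nonnegative. For $q=e_i$ it is at least $\log p_i(0)$. So i) and ii) hold.

Finally, $\mathbb E[\bar F]=\mathbb E[F]$, and the right side of (3) has expectation $p_i+\sigma p_i(\pi_i-\bar\pi)$. So iv) implies iii). Under iii), the difference between the two sides of (3) is a symmetric function of $o$. Its expectation is zero whenever the entries are independent with a common finitely supported distribution. This expectation is a homogeneous polynomial in the point masses, and its coefficients are positive multiples of the values of the function. So the function vanishes. ■

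## 8 Selecting among Durably Improving Rules

Among improving rules with two observations none is dominant. Under either of our requirements a dominant rule exists again, and it is the same for all sample sizes.

**Theorem 3** *Let $n\ge3$. Let $F$ be a neutral rule with any finite sample size that is durably improving and responsive, or that has no regret. Fix any initial state, environment and horizon $T$, and put $Y_i=\int_0^T\pi_i(t)\,dt$. Then the total payoff under $F$ satisfies*
$$\int_0^T\bar\pi(t)\,dt\ \le\ \log\sum_ip_i(0)\,e^{Y_i}.$$
*The proportional imitation rule $F^p$ meets both requirements and always attains this bound.*

**Proof.** By Theorem 1, $F$ generates (2) with $0<\sigma\le1$. Let $W$ be the total payoff. Then $p_i(T)=p_i(0)e^{\sigma(Y_i-W)}$, and summing over $i$ gives
$$W=\frac1\sigma\log\sum_ip_i(0)\,e^{\sigma Y_i}.$$
By the inequality between power means this is nondecreasing in $\sigma$. The rule $F^p$ has $\sigma=1$. ■

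Within this class of rules, therefore, the second and all further observations have no value.

## 9 The Role of the Assumptions

We give three examples. They use a standard fact (see [11, 12]). Suppose that the relative interior of each face of $\Delta$ is invariant. Suppose also that on it $\frac d{dt}\nabla h(p)=\pi$, up to a multiple of $\mathbf 1$, for a smooth convex function $h$. Put
$$D(q,p)=h(q)-h(p)-\nabla h(p)\cdot(q-p)\ge0 .$$
Differentiation gives $\Gamma_q(T)=D(q,p(T))-D(q,p(0))$ for $q$ in the same relative interior. Taking $q=p(0)$ shows that the rule is durably improving. Taking $q$ arbitrarily close to $e_i$ shows that it has no regret.

*Two actions.* Let $n=2$ and $k=3$. Choose according to the right side of (3) with $\sigma=1$, except when each action occurs twice. In that case choose action 1 with probability $\frac12+\frac12(\bar x_1-\bar x_2)$, where $\bar x_i$ is the mean observed payoff of action $i$. Formula (3) would give $\frac12+\frac13(\bar x_1-\bar x_2)$, and the exception has probability $6p_1^2p_2^2$. Hence
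$$\dot p_1=p_1p_2(1+p_1p_2)(\pi_1-\pi_2).$$
This neutral rule meets both requirements, as one sees from a function $h(p_1)$ with $1/h''=p_1p_2(1+p_1p_2)$. It learns faster than $F^p$. So Theorems 1 and 3 fail for two actions.

For the other examples, let an individual who would switch from $i$ to $j$ under $F^p$ do so only with probability $\gamma_{ij}(p)=\gamma_{ji}(p)$. She generates this probability by sampling further actions. Suppose that
$$p_ip_j\gamma_{ij}=\frac{g_ig_j}{\sum_lg_l}\qquad(i\ne j)$$
for functions $g_i=g_i(p_i)$ that are positive on $(0,1)$ and vanish at $0$. Then $\dot p_i/g_i-\pi_i$ is the same for all present actions. So both requirements are met, with $h=\sum_ih_i(p_i)$ and $h_i''=1/g_i$.

*Rules that use names.* Let $g_1=p_1(2-p_1)/(2-2p_1)$ and $g_i=p_i/2$ for $i\ge2$. Then $\gamma_{1j}=1-p_1/2$ and $\gamma_{ij}=(1-p_1)/2$ for $i,j\ge2$. One further observation suffices, and the dynamic is not (2).

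*Unbounded samples.* Let $g_i=p_i(1+p_i)/4$. Then
$$\gamma_{ij}=\frac{1+p_i}2\cdot\frac{1+p_j}2\cdot\frac1{1+\sum_lp_l^2}.$$
The first two factors need one observation each. For the third, toss a fair coin and accept on heads. On tails sample two individuals, reject if their actions agree, and otherwise start again. This rule is neutral and its expected sample size is at most five, but its dynamic is not (2).

## 10 Discussion

Our results concern the mean dynamic (1). It approximates a large finite population with asynchronous revision over bounded intervals of time (Kurtz [10]). We make no exact claim for finite populations, or for the simultaneous rounds of [14].

The strength of both requirements comes from admitting all environments. In a two-population game, the changing play of the other population is an environment in our sense. Conversely, every environment arises in this way, in a game where each action of the opponent specifies a payoff for each of ours. So the requirements ask for good performance in every game against arbitrary opponents. Someone who knows that payoffs are constant can do better than $F^p$, as Section 6 shows.

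That the replicator dynamic has no regret is known (Sorin [17]). The same holds for regularized learning in continuous time (Kwon and Mertikopoulos [11]). Celis, Krafft and Vishnoi [6] prove regret bounds for a finite population that uses a particular rule without memory. Abdelraouf, Piliouras and Shamma [1] relate bounded regret to passivity, and show that several standard dynamics lack it. Abdelraouf and Shamma [2] show that a learner with additional state variables, which our individuals do not have, can outperform the replicator dynamic. These papers study given dynamics or give sufficient conditions. Theorem 1 is a converse that covers all neutral rules with bounded samples.

Börgers, Morales and Sarin [4] obtain generalized replicator dynamics from one-step performance requirements on an individual who sees only her own payoff. As in [14], the information available is fixed at a minimum.

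The method behind Lemma 1 is familiar. Deriving a potential from the absence of losing cycles goes back to Rockafellar [13]. Soleymani, Farina and Jaillet [16] use repeated loops to force regret on mirror descent. Such arguments cannot distinguish the replicator dynamic from the other Hessian dynamics of [12]. That is the role of Theorem 2.

Where an integrable matrix is invertible on the tangent space of $E$, its inverse is locally a Hessian. Polynomial matrices of this kind appear as variance functions of exponential families, and Casalis [5] classifies a class of quadratic ones. They also appear in the orthotoric metrics of Apostolov, Calderbank and Gauduchon [3], which give examples of arbitrarily high degree without permutation symmetry. Theorem 2 assumes no bound on the degree. It also differs from Chentsov's [7] characterization of the Fisher metric, which requires invariance under splitting actions. We use only permutations of one fixed set of actions.

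## A The Proof of Lemma 1

Let $\mathbb R^n_0$ be the space of vectors whose entries sum to zero, and let $\tilde\pi$ be the orthogonal projection of $\pi$ onto it. For $u\in\mathbb R^n_0$ with all $|u_i|\le\frac12$, let $Q(u)$ be the bandit with payoffs in $\{0,1\}$ and means $\frac12+u_i$. We sometimes let $u$ depend smoothly on the current state. Along the resulting trajectory this defines an environment.

Let $K(p)\subset\mathbb R^n_0\times\mathbb R^n_0$ be the convex cone generated by the pairs $(\tilde\pi(P),V(p,P))$, as $P$ ranges over all bandits.

We use the following fact. *A convex cone that projects onto the first factor, and contains no pair $(0,v)$ with $v\neq0$, is the graph of a linear map.* Indeed, if it contains $(u,v)$ and $(u,v')$, it also contains some $(-u,v'')$, and then $v=-v''=v'$. So it is the graph of an odd, additive and positively homogeneous map.

### A.1 Durably improving rules

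*Step 1.* Along every trajectory,
$$\Gamma_{p(0)}(T)\ \ge\ \tfrac18\,|p(T)-p(0)|^2. \tag{4}$$
To see this, suppose that $z=p(T)-p(0)\neq0$. Continue with the bandit $Q(-z/(2|z|))$ for time $\tau=|z|/2$. Since $|V|\le2$, this changes $\Gamma_{p(0)}$ by at most $-|z|\tau/2+\tau^2/2=-|z|^2/8$. The total must remain nonnegative.

*Step 2.* Suppose that $(0,v)\in K(p)$ with $v\ne0$. Then there are finitely many bandits $P^r$, and weights $\lambda_r>0$ summing to one, with
$$\sum_r\lambda_r\tilde\pi(P^r)=0,\qquad\sum_r\lambda_rV(p,P^r)\ne0 .$$
Start at $p$ and cycle through these bandits with durations $\varepsilon\lambda_r$, up to a small fixed time $T$, where $T/\varepsilon$ is an integer. Each cycle contributes $O(\varepsilon^2)$ to $\Gamma_p$, so $\Gamma_p(T)\to0$ as $\varepsilon\to0$. Up to an error $O(\varepsilon^2)$, each cycle is an Euler step of length $\varepsilon$ for the vector field $\sum_r\lambda_rV(\cdot,P^r)$. So $p(T)$ converges to a point other than $p$, contrary to (4).

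Hence $K(p)$ is the graph of a linear map. That is, $V(p,P)=G(p)\pi(P)$ with $G\mathbf 1=0$ and $\mathbf 1^\top G=0$. Taking $\pi=e_j$ shows that $G$ is polynomial.

*Step 3.* Write $X_u=Gu$. Apply $Q(u),Q(v),Q(-u),Q(-v)$, each for time $\varepsilon$, starting at $p$. Uniformly in $p,q\in\Delta$, this changes $\Gamma_q$ by
$$\varepsilon^2\big(v\cdot G(p)u-u\cdot G(p)v\big)+O(\varepsilon^3),$$
and it moves the state by $\varepsilon^2[X_u,X_v](p)+O(\varepsilon^3)$.

Taking $q=p$ and exchanging $u$ and $v$ shows that $G$ is symmetric. So each such cycle changes $\Gamma_q$ by only $O(\varepsilon^3)$. Repeat it $\lfloor\tau/\varepsilon^2\rfloor$ times, for a small fixed $\tau$. The total gain tends to zero, while the final state converges to the image of $p$ under the time-$\tau$ flow of $[X_u,X_v]$. By (4) this flow is trivial. So the columns of $G$ commute.

### A.2 Rules with no regret

*Step 1.* Start at an interior state, fix $q\in\Delta$, and apply $Q((q-p)/2)$ in state $p$. Then
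$$\sum_iq_i\Gamma_{e_i}(T)=\Gamma_q(T)=-\tfrac12\int_0^T|p-q|^2\,dt .$$
So the time average of $|p-q|^2$ tends to zero. In particular, every neighborhood of $q$ can be reached from every interior state. Moreover, the time average of $\dot p$ tends both to $V(q,Q(0))$ and to zero. Thus $V(q,Q(0))=0$ for all $q$.

*Step 2.* Let $J(p):\mathbb R^n_0\to\mathbb R^n_0$ be the derivative of $u\mapsto V(p,Q(u))$ at $u=0$. It is polynomial in $p$. We claim that it is invertible at some interior state.

Suppose not. On a small closed interior ball on which $J$ has constant rank, choose a smooth nonzero $u(p)\in\ker J(p)$. After shrinking the ball, there are $i$ and $c>0$ with $(p-e_i)\cdot u(p)\le-c$ on it. By Step 1, continuity and compactness, the concentric open ball of half the radius can be reached from every point of the ball within a bounded time $T_1$.

Under $Q(\varepsilon u(p))$ the state moves at speed $O(\varepsilon^2)$. So for some $c'>0$, starting in the smaller ball, we can apply this bandit for time $c'/\varepsilon^2$ without leaving the larger ball. This lowers $\Gamma_{e_i}$ by at least $cc'/\varepsilon$. Returning to the smaller ball raises it by at most $T_1$. For a small fixed $\varepsilon$, alternating these two phases makes $\Gamma_{e_i}$ fall linearly in time. This proves the claim.

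*Step 3.* By the implicit function theorem, there is an open interior ball $\mathcal U$ in which every sufficiently slow piecewise smooth path is a trajectory for some environment. In particular, $K(p)$ projects onto its second factor for $p\in\mathcal U$.

Suppose that $(u,0)\in K(p)$ with $p\in\mathcal U$ and $u\ne0$. Choose $i$ with $(p-e_i)\cdot u<0$. Run through the bandits that represent $(u,0)$, with durations $\varepsilon$ times their weights. This changes $\Gamma_{e_i}$ by $\varepsilon(p-e_i)\cdot u+O(\varepsilon^2)$ and moves the state by $O(\varepsilon^2)$. We can then return exactly to $p$ in time $O(\varepsilon^2)$. For small $\varepsilon$, periodic repetition gives regret, a contradiction.

By the fact above, with the factors exchanged, $\tilde\pi(P)=H(p)V(p,P)$ on $\mathcal U$ for a linear map $H(p)$. Taking $P=Q(u)$ and differentiating gives $H=J^{-1}$. So $V(p,P)=J(p)\tilde\pi(P)$ on $\mathcal U$. Both sides are polynomial in $p$, so this holds everywhere. Define $G$ by $G\pi=J\tilde\pi$.

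*Step 4.* Every smooth closed curve in $\mathcal U$ can be traversed periodically, in either direction. Hence
$$\oint(p-e_i)\cdot H(p)\,dp=0\qquad\text{for all }i .$$
Taking differences over $i$ shows that $H\,dp=dy$ for a map $y:\mathcal U\to\mathbb R^n_0$. It then follows that $p\cdot dy=d\Phi$ for a function $\Phi$. In the local coordinates $y$, the map $J=\partial p/\partial y$ is the Hessian of $\Phi$, and the fields $Gu$ are constant. So $G$ is symmetric and its columns commute. These polynomial identities extend from $\mathcal U$ to $E$.

### A.3 Imitation

In either case, let $p_i=0$. Then $V_i\ge0$ under both $Q(u)$ and $Q(-u)$, so row $i$ of $G(p)$ vanishes. Thus $p_i$ divides $G_{ij}$, and $G$ is integrable.

It also follows that $\mathbb E[F_i(o)]=0$ in every bandit whenever $p_i=0$. Each list in which $i$ does not occur has positive probability in some such state and bandit. So $F$ is imitating. ■

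## B The Proof of Theorem 2

We work over the complex numbers. Time and payoffs play no role here, and we reuse the letters $t$ and $x$ for coordinates. By a *facet* we mean a whole hyperplane $p_i=0$ in $E$. By condition b), an integrable matrix restricts to an integrable matrix for any subset of the actions.

**Proposition 1** *Let $n=3$ and let $G$ be neutral and integrable. Then the restriction of $G_{11}$ to the line $p_3=0$ has degree at most two.*

**Proposition 2** *Let $n\ge3$ and let $G$ be integrable. If $G=R$ on every facet, then $G=R$.*

**Proof of Theorem 2.** On the edge between $e_1$ and $e_2$, the entry $G_{11}=-G_{12}=G_{22}$ is divisible by $p_1p_2$. By Proposition 1, applied to actions 1, 2 and 3, it equals $\sigma p_1p_2$. By neutrality $G=\sigma R$ on all edges, and by assumption $\sigma\neq0$. Now apply Proposition 2 to $G/\sigma$ on all sets of $3,4,\dots,n$ actions in turn. ■

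### B.1 Preliminaries

Choose affine coordinates $(t,x)=(t,x_1,\dots,x_m)$ on $E$, where $m=n-2$. Viewing $G$ as a symmetric form on differentials, write
$$A=G(dt,dt),\qquad B_i=G(dt,dx_i),\qquad C_{ij}=G(dx_i,dx_j).$$
The vector fields
$$Z_0=A\,\partial_t+\sum_jB_j\partial_j,\qquad Z_i=B_i\,\partial_t+\sum_jC_{ij}\partial_j$$
are constant linear combinations of the $X_i$, so they commute. Here $\partial_j=\partial/\partial x_j$, and $\nabla$ will denote the gradient in $x$ alone. If $A\not\equiv0$, put
$$\nu=B/A,\qquad S=C-BB^\top/A,\qquad\mathcal D=\partial_t+\nu\cdot\nabla .$$

**Lemma 2** *If $Z_0,\dots,Z_m$ commute and $A\not\equiv0$, then*
$$\mathcal D\nu=A^{-2}\,S\,\nabla A, \tag{5}$$
$$\mathcal DS_{ij}=\sum_lS_{il}\,\partial_l\nu_j, \tag{6}$$
$$\mathcal D\det S=\Big(\sum_j\partial_j\nu_j\Big)\det S. \tag{7}$$

**Proof.** Put $L_i=\sum_lS_{il}\partial_l$. Then $Z_0=A\mathcal D$ and $Z_i=\nu_iA\mathcal D+L_i$. The equation $[Z_0,Z_i]t=0$ reads
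$$A\mathcal D(A\nu_i)=\nu_iA\mathcal DA+L_iA,$$
which is (5). The equation $[Z_0,Z_i]x_j=0$ reads
$$A\mathcal D(S_{ij}+\nu_iB_j)=\nu_iA\mathcal DB_j+L_i(A\nu_j),$$
and by (5) this reduces to (6). Jacobi's formula then gives (7). ■

We use weighted degrees. Give each $x_j$ degree $1$ and give $t$ degree $-w$, so that $w=-1$ is the ordinary degree. The degree of a quotient is the difference of the degrees, and its *leading part* is the quotient of the parts of highest degree. The degree of a vector or matrix is the largest degree of an entry, and $\deg0=-\infty$.

If $\deg\varphi\le r$, let $[\varphi]_r$ be the leading part of $\varphi$ when $\deg\varphi=r$, and zero otherwise. For vectors and matrices this is taken entry by entry. The operation respects sums and products, and
$$[\partial_t\varphi]_{r+w}=\partial_t[\varphi]_r,\qquad[\partial_j\varphi]_{r-1}=\partial_j[\varphi]_r .$$

### B.2 The proof of Proposition 1

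Put the origin at the center of the simplex, use linear coordinates $z=(t,x)$, and use the ordinary degree. The permutations act linearly on this plane, and *no complex line through the origin is invariant under all of them.*

Let $d=\deg G$. We may assume $d\ge3$, and we put $\ell=d-2\ge1$. The leading part $\bar G=[G]_d$ is invariant under the permutations, and its columns commute. Since $p_i$ divides $G(dp_i,\cdot)$, the determinant of the $2\times2$ matrix $\bar G$ vanishes on the three lines $p_i=\frac13$.

*Step 1: $\det\bar G\equiv0$.* Suppose not, and let $H=\bar G^{-1}$. The rows of $H$ are the 1-forms dual to a commuting frame, so they are closed. As $H$ is symmetric, its first derivatives are symmetric in all three indices. As $H$ is homogeneous of degree $-d$, Euler's identity shows that it is the Hessian of
$$h=\frac{z^\top Hz}{(d-1)(d-2)} .$$
This is an invariant rational function, homogeneous of degree $-\ell$. Its poles are lines through the origin, and their orders sum to at least $\ell$. Each line on which $\det\bar G$ vanishes is a pole of $h$, so there are at least three poles.

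Consider a pole of order $j$, and choose coordinates in which it is the line $x=0$. The lowest term of $h$ in $x$ is $c\,x^{-j}t^{j-\ell}$ with $c\ne0$. Therefore
$$h_{tt}h_{xx}-h_{tx}^2=-c^2(\ell+1)\,j\,(j-\ell)\,x^{-2j-2}\,t^{2j-2\ell-2}+\text{higher powers of }x .$$
If $j\ne\ell$, then $\det\bar G$ vanishes on the line to order $2j+2$. If $j=\ell$, it vanishes to order at least $\ell+2$, because $h_{xx}=\bar G(dt,dt)/\det\bar G$ has a pole of that order.

But $\det\bar G$ has degree $2\ell+4$. If one pole has order $\ell$, then by invariance so does a second. These two exhaust the degree and leave no room for the three lines. If no pole has order $\ell$, the degree is at least $\sum(2j+2)\ge2\ell+6$. Both cases are impossible.

*Step 2: $\bar G=\phi\,zz^\top$ for a nonzero invariant homogeneous polynomial $\phi$ of degree $\ell$.* Choose coordinates with $\bar G(dt,dt)\not\equiv0$ and apply (5) to $\bar G$, for which $S=0$ by Step 1. The corresponding ratio $\bar\nu$ satisfies $\bar\nu_t+\bar\nu\bar\nu_x=0$. It is homogeneous of degree zero, so also $t\bar\nu_t+x\bar\nu_x=0$. Hence either $\bar\nu$ is constant or $\bar\nu=x/t$. In the first case the image of $\bar G$ would be an invariant line. So $\bar G=\phi zz^\top$, and $\phi$ is a polynomial because $\phi t^2$ and $\phi x^2$ are.

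*Step 3: an approximate equation for $\nu$.* Return to $G$, in arbitrary linear coordinates. Then $A$ has leading part $\phi t^2$ and $\nu$ has leading part $x/t$. By Euler's identity, a rational function $\psi$ of degree $j$ satisfies
$$[\mathcal D\psi]_{j-1}=j\,[\psi]_j/t. \tag{8}$$
Comparing this with (6) shows that $S=0$ or $\deg S=1$. Then (5) gives $\deg\mathcal D\nu\le-d$.

The function $\eta=t\nu-x$ has degree at most zero. Write $[\eta]_0=\chi(x/t)$, where $\chi$ is a rational function of one variable. Then $\psi=\eta-\chi(\nu)$ has negative degree, and $\mathcal D\psi=(t-\chi'(\nu))\,\mathcal D\nu$ has degree at most $1-d$. By (8),
$$\deg\big(t\nu-x-\chi(\nu)\big)\le-\ell. \tag{9}$$

Consider the polynomial vector field
$$U=G(t\,dx-x\,dt,\ \cdot\,)=(A\eta,\ A\nu\eta+tS). \tag{10}$$
A linear change of coordinates multiplies $U$ by a nonzero constant, and each permutation maps it to $\pm U$. We have $[U]_d=\phi\,\beta\,z$, where $\beta=t\,\chi(x/t)$. So, up to a constant factor, $\beta$ does not depend on the coordinates, and each permutation maps it to $\pm\beta$.

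*Step 4: $\beta$ has no pole.* Suppose that it has one, and choose coordinates in which the pole is the line $x=0$. Then $\chi$ has a pole at $0$, of some order $j\ge1$.

Put $s=1/t$ and $\theta=x/t$. Then $\hat A=s^dA$ and $\hat B=s^dB$ are polynomials in $(s,\theta)$, with $\nu=\hat B/\hat A$ and $\hat A(0,\theta)=\phi(1,\theta)$. By (9), the function $\nu-\theta-s\chi(\nu)$ vanishes along $s=0$ to order at least $\ell+1$.

Introduce new variables $(\zeta,u)$ by substituting
$$\theta=\zeta-u,\qquad s=u/\chi(\zeta).$$
Along $u=0$ we have $\nu=\zeta$, and
$$\nu-\theta-s\chi(\nu)=(\nu-\zeta)-s\big(\chi(\nu)-\chi(\zeta)\big)=(\nu-\zeta)\big(1+O(u)\big).$$
So $\nu-\zeta$ vanishes along $u=0$ to order at least $\ell+1$. Now $s$ is $u\zeta^j$ times a unit at the origin. Hence $\hat A$ and $\hat B$ are power series in $(\zeta,u)$, and
$$u^{\ell+1}\ \text{ divides }\ \hat B-\zeta\hat A. \tag{11}$$

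The forms $u\zeta^j$ and $\zeta-u$ are algebraically independent. So the lowest homogeneous part of each of the series $\hat A$ and $\hat B$ is a polynomial in these two forms.

Suppose that the lowest part of $\hat A$ has degree less than $\ell$. By (11), the lowest part of $\hat B$ is then $\zeta$ times that of $\hat A$. So $\zeta$ is a rational function of $\theta$ and $u\zeta^j=\zeta^j(\zeta-\theta)$. This is impossible, because for fixed $\theta$ the map $\zeta\mapsto\zeta^j(\zeta-\theta)$ has degree $j+1\ge2$.

So $\hat A$ vanishes at the origin to order at least $\ell$. Setting $u=0$, we find that $\zeta^\ell$ divides $\phi(1,\zeta)$. Thus $\phi$ is a multiple of $x^\ell$, and $x=0$ is an invariant line. This is a contradiction.

*Step 5: conclusion.* The function $\beta$ is homogeneous of degree one and has no pole, so it is a linear form. It must be zero, since otherwise its kernel would be an invariant line. So $\chi=0$, and (9) gives $\deg\eta\le-\ell$. By (10), $\deg U\le2$.

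On the line $p_3=0$ we have $G=G_{11}\,vv^\top$ with $v=e_1-e_2$. So there $U=G_{11}\det(z,v)\,v$. The line has direction $v$ and misses the origin, so $\det(z,v)$ is a nonzero constant on it. Hence $G_{11}$ has degree at most two on this line. ■

### B.3 The proof of Proposition 2

Use the coordinates $t=p_n$ and $x=(p_1,\dots,p_{n-2})$. By condition b), $A=ta$ and $B=tb$ with $a$ and $b$ polynomial. By assumption
$$C(0,x)=R(x):=\operatorname{diag}(x)-xx^\top .$$

*Step 1: $a(0,x)=1$.* The equation $Z_0B_i=Z_iA$ simplifies to $Z_0b_i=Z_ia$. At $t=0$ this says $R(x)\nabla a(0,x)=0$, so $a(0,x)$ is constant. On the facet $p_1=0$ we have $a=1-t$, and this facet meets $t=0$ because $n\ge3$. So the constant is one.

*Step 2: the determinant.* Since $G$ is symmetric and $G\mathbf 1=0$, all its principal minors of order $n-1$ are equal. Call their value $\delta$, so that $\delta=A\det S$. By Step 1, $t$ divides $\delta$, and at $t=0$ we have $\delta/t=\det R(x)=p_1\cdots p_{n-1}$. The same argument applies to every facet. Hence
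$$A\det S=p_1\cdots p_n\,f, \tag{12}$$
where $f$ is a polynomial that equals $1$ on every facet.

*Step 3: every irreducible factor of $f$ divides every entry of $G$.* By the Nullstellensatz it suffices to show that $f(q)=0$ implies $G(q)=0$. Note that such a point $q$ lies on no facet.

The commuting flows of $X_1,\dots,X_n$ give a holomorphic map $y\mapsto p(y)$, defined near $0\in\mathbb C^n$, with $p(0)=q$ and derivative $G(p(y))$. Let $c\in\ker G(q)$. The field $Gc$ vanishes at $q$ and is preserved by the flows, so $G(p(y))c=0$ for all $y$. This has two consequences. First, $\delta(p(y))=0$, and hence $f(p(y))=0$. Second, $c\cdot p(y)$ is constant, because $G$ is symmetric.

So $p(y)$ stays in the affine space $\Lambda=q+\operatorname{im}G(q)$. As its derivative at $0$ is $G(q)$, it covers a neighborhood of $q$ in $\Lambda$. Thus $f$ vanishes on all of $\Lambda$, and $\Lambda$ meets no facet. An affine function without zeros on a complex affine space is constant. So every $p_i$ is constant on $\Lambda$, which means that $G(q)=0$.

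The main task is to show that $B$ has degree at most one in $x$. **In Steps 4 to 7 we suppose that it does not.**

*Step 4: a choice of weight.* Every monomial of $a-1$ and of $B$ contains $t$. So there is a least $w$ for which
$$\deg a\le0\qquad\text{and}\qquad\deg B\le1 .$$
By our supposition, $w$ is a positive rational number. We use this weight from now on. Then $\deg A=-w$ and $\deg\nu\le1+w$. Put
$$\bar a=[a]_0,\qquad\bar\nu=[\nu]_{1+w},\qquad\bar{\mathcal D}=\partial_t+\bar\nu\cdot\nabla .$$
We have $\bar a(0,x)=1$. Since $w$ is minimal,
$$\bar\nu\ne0\qquad\text{or}\qquad\bar a\text{ depends on }t. \tag{13}$$

The entries of $\nu$ and $S$ have the form $\varphi=N/a$ with $N$ polynomial. For any function of this form and any $r\ge\deg\varphi$, the part $[\varphi]_r=[N]_r/\bar a$ is regular along $t=0$. Its value there is the homogeneous part of degree $r$ of the polynomial $\varphi(0,x)$, which has no terms of higher degree.

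Let $r=\deg S$ and $\bar S=[S]_r\neq0$. By (6),
$$\bar{\mathcal D}\bar S_{ij}=\sum_l\bar S_{il}\,\partial_l\bar\nu_j. \tag{14}$$
If the matrix $\bar S$ vanished along $t=0$ to order $j\ge1$, the left side would vanish to order exactly $j-1$ and the right side to order at least $j$. So $\bar S(0,x)\ne0$. Since $S(0,x)=R(x)$, it follows that
$$\deg S=2,\qquad\bar S(0,x)=-xx^\top. \tag{15}$$
Now (5) gives
$$\deg\mathcal D\nu\le2w+2+(-w-1)=1+w. \tag{16}$$

*Step 5: $\bar\nu=0$.* Suppose not. Since $1+w<1+2w$, (16) implies $\bar{\mathcal D}\bar\nu=0$. Comparing orders in $t$ as before gives $\bar\nu(0,x)\ne0$. So $w$ is a positive integer, and $\bar\nu(0,x)$ is the leading part of the polynomial vector $\nu(0,x)$.

The left side of (6) is symmetric in $i$ and $j$, hence so is the right side. Set $t=0$ there and take the terms of degree $w+2$. By Euler's identity this gives $x_i\bar\nu_j(0,x)=x_j\bar\nu_i(0,x)$. Therefore
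$$\bar\nu(0,x)=g(x)\,x$$
for a nonzero rational function $g$, homogeneous of degree $w$.

Because $\bar{\mathcal D}\bar\nu=0$, the vector $\bar\nu$ is constant along the integral curves of $\bar{\mathcal D}$. The curve through $(0,\xi)$ is thus the line $x=\xi+tg(\xi)\xi$. It follows that the dominant map
$$(t,\xi)\mapsto\big(t,\ \xi+tg(\xi)\xi\big)$$
has the rational inverse $(t,x)\mapsto(t,\,x-t\bar\nu(t,x))$. But a generic point $(t,x)$ has at least two preimages. They are given by $\xi=\rho x$, where $\rho$ is any of the $w+1$ distinct roots of
$$\rho+tg(x)\rho^{w+1}=1 .$$
This contradiction proves $\bar\nu=0$.

*Step 6: there is a polynomial vector $\mu$ with $\deg(\nu-\mu)\le1$.* By Step 5, $\deg\nu\le1+w-\varepsilon$ for some $\varepsilon>0$. Start with $\mu=0$. Suppose that $r=\deg(\nu-\mu)$ satisfies $1<r\le\deg\nu$. Then $\deg\mu\le\deg\nu$, and
$$\partial_t(\nu-\mu)=-\big(\partial_t\mu+(\mu\cdot\nabla)\mu\big)+\mathcal D\nu-\big((\nu-\mu)\cdot\nabla\big)\nu-(\mu\cdot\nabla)(\nu-\mu).$$
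The first term on the right is a polynomial. By (16) the second has degree at most $1+w<r+w$. The last two have degree at most $r+w-\varepsilon$. Taking parts of degree $r+w$ shows that $\partial_t[\nu-\mu]_r$ is a polynomial.

By Step 4, $[\nu-\mu]_r$ restricts to a polynomial at $t=0$. So it is itself a polynomial, and adding it to $\mu$ lowers $r$. Since $w$ is rational, all degrees lie in a discrete set. After finitely many repetitions, $r\le1$.

*Step 7: a contradiction.* Since $\bar\nu=0$, (14) says that $\bar S$ does not depend on $t$. By (15), $\bar S=-xx^\top$. In the same way, (7) shows that the leading part of $\det S$ does not depend on $t$. Nor does the leading part of $p_1\cdots p_{n-1}$, which is $-x_1\cdots x_m\sum_jx_j$.

By (13), however, $\bar a$ does depend on $t$. Dividing (12) by $t$ and taking leading parts, we see that the leading part of $f$ depends on $t$. So $f$ has an irreducible factor $f_0$ whose leading part depends on $t$.

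With $\mu$ from Step 6, consider the polynomial
$$M=C_{11}-2\mu_1B_1+\mu_1^2A=S_{11}+A(\nu_1-\mu_1)^2 .$$
By Step 3 and the first expression, $f_0$ divides $M$. In the second expression the last term has degree at most $2-w<2$, so the leading part of $M$ is $-x_1^2$. Hence the leading part of $f_0$ divides $x_1^2$, although it depends on $t$. This is the contradiction.

*Step 8: conclusion.* We have shown that $G_{1n}=B_1$ has degree at most one in $x$. It is divisible by $p_1p_n=x_1t$, so $G_{1n}=p_1p_n\,\kappa(p_n)$ for a polynomial $\kappa$ in one variable. On the facet $p_2=0$ it equals $-p_1p_n$. Both $p_1$ and $p_n$ are nonconstant on that facet, so $\kappa=-1$.

The hypothesis of the proposition does not depend on how the actions are numbered. Therefore $G_{ij}=-p_ip_j$ for all $i\ne j$, and $G\mathbf 1=0$ gives $G=R$. ■
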